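# Robust Portfolio Control from Forecasts Alone: The Exact Price of an Unknown Symmetric Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factor model supplies forecasts, together with a probability law for how they will be revised. With quadratic costs, only the forecasts matter. We determine how much the law matters for other costs. We study finite-horizon linear control problems without inequality constraints, with convex costs of superlinear polynomial growth and noise with all moments finite.

For conditionally symmetric noise, we characterize the pairs of costs $c,\tilde c$ for which, in every problem built from them, one rule that sees only conditional means and pays $c$ does as well as an investor who knows the whole law and pays $\tilde c$. The condition is an inequality for martingales with deleted increments, and the rule solves one convex program per period. For the $p$th power of any norm, this identifies the exact worst-case cost ratio and profit share. Under square-root price impact and symmetric noise, the rule earns at least 40% of the optimum, for any number of assets and periods.

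Without symmetry, we obtain a weaker constant and show that a uniform guarantee exists precisely when the norms have bounded unconditional martingale difference (UMD) constants. This weaker guarantee extends to biased return forecasts and to relative entropy robustness.

*Subject classifications:* portfolio optimization; robustness; transaction costs; certainty equivalence; martingale inequalities.

## 1. Introduction

A model of returns has two parts of very different reliability. Conditional means come from regressions that can be checked against data. The rest of the law, including when and where volatility will appear, is largely assumed. An investor would like to know how much depends on the second part, and how to trade without it.

Glasserman and Xu (2013) bring uncertainty about the law into the trading model of Gârleanu and Pedersen (2013), through an adversary penalized by relative entropy. They adopt quadratic transaction costs for tractability. This choice also removes much of the question. By the certainty equivalence theorem of Simon (1956) and Theil (1957), an investor with quadratic costs and correct conditional means maximizes expected payoff without knowing anything else about the law. Whittle (1981) and Hansen and Sargent (2005) give robust versions of this principle. Measured price impact, however, is concave (Almgren et al. 2005), and with the resulting costs certainty equivalence fails.

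We determine what replaces it. We compare a rule that observes only forecasts with an informed investor who knows the true law, and we require the comparison to hold law by law. The horizon is finite, the dynamics are linear, the noise has all moments finite, and costs are convex with superlinear polynomial growth. There are three main results.

* **An exact criterion (Theorem 1).** Suppose forecast revisions are conditionally symmetric. A forecast rule paying $c$ can match the informed investor paying $\tilde c$, in every problem built from these costs, if and only if $Ec(N^\sigma)\le E\tilde c(N)$ whenever $N^\sigma$ is obtained from a martingale $N$ by deleting increments.
* **Exact constants (Corollary 1).** For $c=\|\cdot\|^p$, let $\chi$ be the $L^p$ norm of this deletion operation. Under symmetric noise, the best achievable worst-case cost ratio is $\chi^p$, and the best achievable worst-case profit share is $\chi^{-p/(p-1)}$.
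* **General noise (Theorem 2 and Corollaries 2–3).** For powers of norms, symmetry can be dropped if $\chi$ is replaced by the square of the UMD constant. Certainty equivalence up to a constant is therefore equivalent to the UMD property. The same construction gives a guarantee for the entropy-penalized problem with nonlinear costs.

The constants in Corollary 1 are exact over the class of linear problems in §2. For a particular factor model they are guarantees, and the actual loss may be smaller.

Witsenhausen (1969) gives early performance bounds for designs that replace uncertain quantities by typical values. Schied (2013) obtains execution strategies that are insensitive to the law of prices under linear impact. For nonlinear impact, Guasoni and Weber (2020) and Cayé et al. (2020) derive small-cost asymptotics. Moallemi and Sağlam (2017) optimize within linear rules, and Brokmann et al. (2025) find numerically that such rules lose little in the model they study. Boyd et al. (2017) develop trading by repeated optimization against forecasts. We are not aware of an earlier necessary and sufficient condition, or an exact worst-case constant, for the multistage comparison made here.

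Our tools come from several sources. The correspondence between martingale inequalities and special functions is due to Burkholder (1984, 1988), and the scalar value of $\chi$ to Choi (1992). Bilinear versions of these functions appear in Bañuelos and Osękowski (2014). Kalton et al. (2008) relate UMD to writing a quadratic form as a difference of convex functions. Foster et al. (2017) turn Burkholder functions into online learning algorithms and connect UMD to regret against a fixed predictor. Our benchmark is instead the optimal dynamic policy, and our rule combines the conjugate of such a function with a self-duality argument of the kind used by Burachik and Svaiter (2003) and Ghoussoub (2009).

Section 2 sets up the problem. Section 3 constructs the rule for symmetric noise and shows that its guarantee cannot be improved. Section 4 evaluates the constants, and §5 treats asymmetric noise and biased forecasts. The longer proofs are in the appendix.

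## 2. Problem Formulation

### 2.1. Dynamics and Objective

In the motivating model, price changes and factors satisfy

$$r_{t+1}=\mu+Bf_t+u_{t+1},\qquad f_{t+1}=Cf_t+v_{t+1}.\tag{1}$$

Starting from $x_{-1}=0$, the investor chooses holdings $x_t$ to maximize the expectation of

$$\sum_{t=0}^{T-1}\beta^t\Big(x_t^\top(r_{t+1}-\mu)-\frac\gamma2x_t^\top\Sigma_ux_t-\tau(\Delta x_t)\Big).\tag{2}$$

Here $\gamma>0$, the matrix $\Sigma_u$ is fixed and positive definite, and $\tau$ is the transaction cost. Square-root impact corresponds to $\tau(z)=\sum_i\lambda_i|z_i|^{3/2}$ with $\lambda_i>0$. Cross-impact leads to costs that do not separate across assets.

We work with a more general form. Decisions $x_t\in\mathbb R^{n_t}$ are taken at $t=0,\dots,T$, where $n_t=0$ is allowed, and are stacked in a vector $x$. The payoff is

$$\Pi_c(x)=R^\top x-c(Ax-g).\tag{3}$$

The reward vector $R$ and the target $g$ are random. The matrix $A$ is deterministic and has full column rank. A *problem* specifies $T$, the $n_t$, $A$, and $c$. All costs satisfy the following condition.

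**Condition 1.** *The cost $c:\mathbb R^d\to[0,\infty)$ is convex, and $a|z|^s-a^{-1}\le c(z)\le a^{-1}(1+|z|^{s'})$ for some $a>0$ and $1<s\le s'<\infty$.*

Objective (2) is the case in which $g=0$, the vector $Ax$ lists all holdings and trades, and $c$ is a sum over these blocks. Linear systems with additive noise also lead to (3), because their states are linear in controls and disturbances. We write $c^{\oplus k}(z_1,\dots,z_k)=\sum_ic(z_i)$.

A *market* is a filtered probability space carrying adapted forecasts $(m_t,g_t)$, $t=0,\dots,T$, with $m_T=R$ and $g_T=g$. All processes and policies have finite moments of all orders. Sequences are zero at time $-1$, $\Delta$ denotes a backward difference, and $E_t$ is conditional expectation given $\mathcal F_t$.

The market is *unbiased* if $(m_t,g_t)$ is a martingale. It is *symmetric* if, for each $t\ge1$, the revision $(\Delta m_t,\Delta g_t)$ and its negative have the same conditional law given $\mathcal F_{t-1}$. Symmetric markets are unbiased.

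In (1)–(2), block $s\ge t$ of $m_t$ is $\beta^sBC^{s-t}f_t$, and the earlier blocks are realized discounted excess returns. The revision is linear in $(u_t,v_t)$, so the market is symmetric whenever this noise is conditionally symmetric. Volatilities, correlations, and jump intensities may evolve in any way consistent with the moment assumption.

### 2.2. Robust Formulation

A *forecast rule* sets $x_t$ equal to a Borel function, of at most polynomial growth, of $(m_s,g_s)_{s\le t}$. It may depend on the problem but not on the market.

The benchmark is an informed investor who knows the market, observes its whole filtration, and pays a possibly higher cost $\tilde c$. Her value is

$$V(\tilde c)=\sup_{y\text{ adapted}}E\,\Pi_{\tilde c}(y).$$

**Definition 1.** A forecast rule $x$ *matches* $\tilde c$ if $E\,\Pi_c(x)\ge V(\tilde c)$ in every symmetric market.

The gap between $c$ and $\tilde c$ is the price of not knowing the law, expressed in units of cost. No nominal law or uncertainty radius is needed.

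## 3. The Problem with Symmetric Noise

### 3.1. Martingale Condition

For a martingale $N_0,\dots,N_n$ in $\mathbb R^d$ and a deterministic $\sigma\in\{0,1\}^n$, put

$$N_n^\sigma=N_0+\sum_{t=1}^n\sigma_t\Delta N_t.$$

**Condition 2.** *For all $n$, $N$, and $\sigma$,*

$$E\,c(N_n^\sigma)\le E\,\tilde c(N_n).\tag{4}$$

We write $c\preceq\tilde c$ when this holds. The relation is preserved by taking positively weighted sums over blocks. A positive definite quadratic form satisfies $c\preceq c$, because martingale increments are orthogonal.

Call a martingale *dyadic* if $N_0$ is constant and $\Delta N_t=\eta_t\varphi_t(\eta_1,\dots,\eta_{t-1})$ for independent fair signs $\eta_t$. On $\mathbb R^d\times\mathbb R^d$, define

$$\pi(N,P)=N^\top P,\qquad [(z,M),(N,P)]=z^\top P+M^\top N,$$

so that $\pi(Y)=\frac12[Y,Y]$. Let $c^*$ denote the convex conjugate of $c$.

**Definition 2.** A *certificate* for $(c,\tilde c)$ is a function $H:\mathbb R^d\times\mathbb R^d\to\mathbb R$ such that $H$ and $H-\pi$ are both convex and

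$$N^\top P\le H(N,P)\le\tilde c(N)+c^*(P).\tag{5}$$

**Proposition 1.** *The following are equivalent: $c\preceq\tilde c$; inequality (4) holds for dyadic martingales; a certificate exists.*

Certificates for separate blocks add. A certificate therefore needs to be found only once for each type of cost term.

### 3.2. Controls

For a function $F$ on $\mathbb R^d\times\mathbb R^d$, let $F^\#(w)=\sup_Y\{[w,Y]-F(Y)\}$. Given a certificate, set $\Phi=H^\#$. This function is convex and lower semicontinuous, possibly taking the value $+\infty$, and (5) gives

$$\Phi(z,M)\ge c(z)+\tilde c^*(M).\tag{6}$$

The rule maintains a plan $X^t$ for the entire decision vector, its residual $z_t=AX^t-g_t$, and a vector $M_t$ of shadow prices. Write $\zeta_t=(z_t,M_t)$. Let $\mathcal X_t$ be the space of decision vectors whose blocks before date $t$ vanish. The feasible changes of $\zeta$ at date $t$ form the set

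$$\mathcal L_t=\{(w',w''):\ w'\in A\mathcal X_t-\Delta g_t,\quad A^\top w''-\Delta m_t\perp\mathcal X_t\}.\tag{7}$$

Because $A$ has full column rank, $\mathcal L_t$ is a nonempty translate of $A\mathcal X_t\times(A\mathcal X_t)^\perp$. The form $\pi$ is affine on any such translate. This makes both minimizations below convex programs.

**The rule.** At date 0, choose $w_0$ to minimize $\Phi(w)-\pi(w)$ over $\mathcal L_0$. At date $t\ge1$, choose $w_t$ to solve

$$\min_{w\in\mathcal L_t}\ \tfrac12\Phi(\zeta_{t-1}+w)+\tfrac12\Phi(\zeta_{t-1}-w)-\pi(w).\tag{8}$$

In each case take the minimizer of least Euclidean norm, and set $\zeta_t=\zeta_{t-1}+w_t$. This determines $X^t\in X^{t-1}+\mathcal X_t$. Implement block $t$ of $X^t$.

Thus the rule responds to the observed revision while also accounting for the opposite revision, which was equally likely. The next lemma ensures that a good response always exists.

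**Lemma 1.** *Let $F$ be finite and convex with $F\ge\pi$. For any subspace $S\subset\mathbb R^d$, every translate $\mathcal L$ of $S\times S^\perp$ contains a point $w$ with $F^\#(w)\le\pi(w)$.*

*Proof.* Fix $w^0\in\mathcal L$. For $h\in S\times S^\perp$ we have $\pi(w^0+h)=\pi(w^0)+[w^0,h]$. By the Hahn–Banach theorem, this affine function on $\mathcal L$ extends to an affine minorant $Y\mapsto[w,Y]-k$ of $F$.

Agreement on $\mathcal L$ gives $[w-w^0,h]=0$ for all $h\in S\times S^\perp$. That subspace is its own annihilator under $[\cdot,\cdot]$, so $w\in\mathcal L$. Agreement at $w$ now gives $k=\pi(w)$, and the minorant property gives $F^\#(w)\le k$. ∎

**Proposition 2.** *If $(c,\tilde c)$ has a certificate, then in every problem with cost $c$ the construction above defines a forecast rule that matches $\tilde c$.*

For $c=\tilde c=|z|^2/2$, one can take $H(N,P)=(|N|^2+|P|^2)/2$. The rule then keeps $M_t=z_t$ and is the classical certainty equivalent control.

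### 3.3. Optimality

Every failure of Condition 2 can be turned into a control problem that defeats all forecast rules.

**Proposition 3.** *Suppose $c\not\preceq\tilde c$. There are an integer $k$, a problem with cost $c^{\oplus k}$, and finitely many symmetric markets such that every forecast rule has $E\,\Pi_{c^{\oplus k}}(x)<V(\tilde c^{\oplus k})$ in at least one of them. One such example has $R=0$, and another has $g=0$.*

In these examples, the retained increments of a martingale arrive as news. The deleted increments are positions that the informed investor takes because she knows where later news will fall, although not its sign. The forecast rule learns this too late.

Propositions 1–3 give the main result.

**Theorem 1.** *Let $c$ and $\tilde c$ satisfy Condition 1 on $\mathbb R^d$. The following are equivalent.*

(i) *For every $k$ and every problem with cost $c^{\oplus k}$, there is one forecast rule whose expected payoff is at least $V(\tilde c^{\oplus k})$ in every symmetric market.*

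(ii) *$E\,c(N_n^\sigma)\le E\,\tilde c(N_n)$ for all martingales $N$ and all $\sigma\in\{0,1\}^n$.*

(iii) *The pair $(c,\tilde c)$ has a certificate.*

*When these hold, rule (8) achieves (i).*

The costs need not be even, homogeneous, smooth, or separable.

## 4. Comparison with the Informed Investor

Fix a norm on $\mathbb R^d$ and $1<p<\infty$. Let $q=p/(p-1)$ and $p^*=\max(p,q)$. Define $\chi$ as the least constant for which

$$E\|N_n^\sigma\|^p\le\chi^pE\|N_n\|^p$$

holds for all $n$, $N$, and $\sigma$. The *UMD constant* $\chi^\pm$ is defined in the same way, with $N_n^\sigma$ replaced by $\sum_{t=0}^n\varepsilon_t\Delta N_t$ for deterministic signs $\varepsilon_t$. Both are finite in finite dimensions (see Hytönen et al. 2016). Since the sign transforms with $\varepsilon_0=1$ are exactly the variables $2N_n^\sigma-N_n$,

$$(\chi^\pm-1)/2\le\chi\le(\chi^\pm+1)/2.\tag{9}$$

**Corollary 1.** *Consider problems whose cost is a sum over blocks of positive multiples of $\|\cdot\|^p$ and of positive definite quadratic forms. Each has a forecast rule such that, in every symmetric market,*

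(i) *if $R=0$, its expected cost is at most $\chi^p$ times the informed minimum;*

(ii) *if $g=0$, its expected payoff is at least $\chi^{-q}$ times the informed maximum.*

*Neither constant can be improved over this class of problems.*

*Proof.* Obtain $\tilde c$ by multiplying the norm terms by $\chi^p$, and apply Theorem 1. Part (i) follows from $\tilde c\le\chi^pc$. For (ii), we have $\tilde c(\chi^{-q}z)\le\chi^{-q}c(z)$, so scaling any policy by $\chi^{-q}$ gives $V(\tilde c)\ge\chi^{-q}V(c)$.

For $0<\kappa<\chi$, apply Proposition 3 to $\|\cdot\|^p$ and $\kappa^p\|\cdot\|^p$. Multiplying the whole cost by $\kappa^p$ multiplies the informed value by $\kappa^p$ when $R=0$, and by $\kappa^{-q}$ when $g=0$. ∎

For square-root impact we can give an explicit certificate.

**Proposition 4.** *Let $c(z)=\frac23|z|^{3/2}$ on $\mathbb R$, and let*

$$G(x,y)=(|x-y|-2|x+y|)(|x-y|+|x+y|)^2.$$

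*Then $H(N,P)=\sup_Z\{NZ-\frac1{42}G(Z,\frac75(P-Z))\}$ is a certificate for $(c,\sqrt{5/2}\,c)$.*

These results have the following consequences.

(a) *Square-root impact.* In (1)–(2) with conditionally symmetric noise, the rule does at least as well as an informed investor who has the same risk aversion and pays 1.59 times the impact cost. It earns at least 40% of the informed optimum at the actual cost. These figures do not depend on the horizon, the numbers of assets and factors, or the coefficients.

(b) *Other powers.* For the absolute value, $\chi$ is the constant determined by Choi (1992). It satisfies
$$\chi=\frac{p^*}2+\frac12\log\frac{1+e^{-2}}2+O(1/p^*).$$
As costs approach proportional costs, the worst-case cost ratio therefore grows like $1/(2(p-1))$.

(c) *Nonseparable costs.* Two-level norms $\ell_r(\ell_s)$ and Schatten $r$-norms, with $1<r,s<\infty$, have UMD constants bounded independently of dimension (Hytönen et al. 2016). Costs that aggregate trades first within and then across sectors thus admit guarantees independent of the number and size of the sectors.

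(d) *Curvature is not enough.* Take $1<r\ne s<\infty$, let $X_0$ be the Euclidean plane, and let $X_{j+1}=\ell_r^2(\ell_s^2(X_j))$. These norms are uniformly convex and uniformly smooth, with moduli independent of $j$. Qiu (2012) proves that their UMD constants grow exponentially in $j$. By (9), so does the worst-case cost ratio of the best forecast rule.

## 5. Asymmetric Noise and Biased Forecasts

### 5.1. A General Guarantee

We now drop symmetry and let an adversary bias the return forecasts. Fix matrices $L_1,\dots,L_T$, known to the investor. Consider markets in which $g_t$ is a martingale and

$$\Delta m_t=e_t+L_tb_t,\qquad t\ge1,\tag{10}$$

where $e_t$ is a martingale difference and $b_t$ is predictable. The adversary pays $\frac12\sum_t|b_t|^2$. The investor observes neither $e_t$ nor $b_t$ separately.

**Theorem 2.** *Let $c(z)=\sum_i\|z_i\|_i^{p_i}$, with $1<p_i<\infty$ and corresponding UMD constants $\chi_i^\pm$. Let $\bar c(z)=\sum_i(\chi_i^\pm)^{2p_i}\|z_i\|_i^{p_i}$. Every problem with cost $c$ has a forecast rule $x$ with the following property. In every market of the form (10), there is a predictable $b'$ such that*

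$$E\Big[\Pi_c(x)+\tfrac12\sum_t|b_t|^2\Big]\ \ge\ \sup_{y\text{ adapted}}E\Big[R'^\top y-\bar c(Ay-g)+\tfrac12\sum_t|b_t'|^2\Big],\tag{11}$$

*where $R'=m_0+\sum_{t\ge1}(e_t+L_tb_t')$. In particular, taking all $L_t=0$ gives $E\,\Pi_c(x)\ge V(\bar c)$ in every unbiased market.*

The right side of (11) is at least the upper value of the robust game with cost $\bar c$, in which the investor knows the noise law and the adversary's choice. Quadratic terms have $\chi_i^\pm=1$ and are not inflated. This rule is defined by a fixed point at each date, rather than by a convex program.

Theorem 2, the scaling argument and sharpness in Corollary 1, and (9) give the following characterization.

**Corollary 2.** *Fix $1<p<\infty$ and a family of finite-dimensional norms, and consider the problems of Corollary 1 for these norms. Forecast rules achieve a cost ratio (for $R=0$) that is bounded uniformly over the family, the problems, and all unbiased markets if and only if the UMD constants of the family are bounded. The same holds for a uniformly positive profit share (for $g=0$).*

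### 5.2. Relative Entropy

Return to (1)–(2). Write $(u_t,v_t)$ as a linear function of a vector $\xi_t$, where the $\xi_t$ are independent and standard normal under the nominal model. For a law $Q$ of $(\xi_1,\dots,\xi_T)$, let $h_t$ be the relative entropy of the conditional law of $\xi_t$, given its past, with respect to $N(0,I)$. For $\theta>0$, define

$$J_c(y)=\inf_QE_Q\Big[\Pi_c(y)+\theta\sum_{t=1}^T\beta^th_t\Big].\tag{12}$$

Here $Q$ ranges over laws with all moments finite, and policies are causal Borel functions of the noise with at most polynomial growth. This is the finite-horizon criterion of Glasserman and Xu (2013), with history-dependent strategies and a general transaction cost.

**Corollary 3.** *Suppose $\tau$ is a sum of powers of norms as in Theorem 2. For each $\theta>0$, that theorem provides a rule $x$ with $J_c(x)\ge\sup_yJ_{\bar c}(y)$. If $\tau$ is quadratic, then $\bar c=c$ and the rule is optimal for (12).*

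## 6. Concluding Remarks

For finite-horizon linear control with conditionally symmetric noise and costs satisfying Condition 1, the worst-case value of knowing the law is described exactly by a martingale inequality. Each inequality of the form (4) yields a control rule, and each counterexample yields a problem in which no forecast rule achieves that guarantee.

For asymmetric noise, we have only located the constant that replaces $\chi$ between $\chi$ and $(\chi^\pm)^2$. Our lower bounds use general matrices $A$, so the exact constant for the narrower model (2) may be smaller. Inequality constraints and purely proportional costs fall outside Condition 1. We have not tested the rules on market data.

## Appendix. Proofs

### A. Proof of Proposition 1

Condition 2 includes the dyadic case. Suppose (4) holds for dyadic martingales, and define

$$H(Y)=\inf E\Big[\tilde c(N_n)+c^*(P_n)-\sum_{t=1}^n\sigma_t\pi(\Delta Y_t)\Big].$$

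The infimum is over $n$, $\sigma$, and dyadic martingales $Y_t=(N_t,P_t)$ with $Y_0=Y$.

The constant martingale gives the upper bound in (5). Orthogonality of increments, Young's inequality, and (4) give

$$\pi(Y)+\sum_{t=1}^n\sigma_tE\pi(\Delta Y_t)=E[P_n^\top N_n^\sigma]\le E[\tilde c(N_n)+c^*(P_n)],$$

which is the lower bound. By Condition 1, $c^*$ has polynomial growth, so $H$ is locally bounded.

Take nearly optimal martingales starting from $Y+w$ and $Y-w$. After inserting zero increments, we may assume that they use the same sequence of multipliers. Join them by an initial fair step $\pm w$ with multiplier $\sigma\in\{0,1\}$. This gives

$$H(Y)+\sigma\pi(w)\le\tfrac12H(Y+w)+\tfrac12H(Y-w).\tag{13}$$

We also have the identity

$$\tfrac12\pi(Y+w)+\tfrac12\pi(Y-w)=\pi(Y)+\pi(w).\tag{14}$$

Hence $H$ and $H-\pi$ are midpoint convex. Being locally bounded, they are convex.

Conversely, let $H$ be a certificate and $N$ any martingale. Choose a measurable $P_n\in\partial c(N_n^\sigma)$, and put $Y_t=(N_t,E_tP_n)$. All moments are finite by Condition 1. Jensen's inequality for $H-\sigma_t\pi$ gives $EH(Y_t)-EH(Y_{t-1})\ge\sigma_tE\pi(\Delta Y_t)$. Summing and using (5),

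$$E[\tilde c(N_n)+c^*(P_n)]\ge E[P_n^\top N_n^\sigma]=E[c(N_n^\sigma)+c^*(P_n)].$$

This is (4). ∎

### B. Proof of Proposition 2

*Step 1: the one-period inequality.* Lemma 1 with $F=H$ gives $w\in\mathcal L_0$ with $\Phi(w)\le\pi(w)$.

For $t\ge1$, suppose $\zeta=\zeta_{t-1}$ has $\Phi(\zeta)<\infty$, and define

$$F(y)=\Phi(\zeta)+\inf_Y\big\{\tfrac12H(Y+y)+\tfrac12H(Y-y)-[\zeta,Y]\big\}.$$

Convexity of $H$ makes $F$ convex. Convexity of $H-\pi$ and (14) give

$$F(y)\ge\pi(y)+\Phi(\zeta)+\inf_Y\{H(Y)-[\zeta,Y]\}=\pi(y).$$

Taking $Y=0$ bounds $F$ above, so $F$ is finite. Changing variables to $Y+y$ and $Y-y$ gives

$$F^\#(w)=\tfrac12\Phi(\zeta+w)+\tfrac12\Phi(\zeta-w)-\Phi(\zeta).$$

Lemma 1 therefore supplies $w\in\mathcal L_t$ with

$$\tfrac12\Phi(\zeta+w)+\tfrac12\Phi(\zeta-w)\le\Phi(\zeta)+\pi(w).\tag{15}$$

*Step 2: the rule is well defined.* By (6) and Condition 1, $\Phi(\zeta)\ge a|\zeta|^s-a^{-1}$ for some $a>0$ and $s>1$. The left side of (15) is thus at least $a|w|^s-a^{-1}$.

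The set $\mathcal L_t$ contains a point $w^0$ that depends linearly on $(\Delta m_t,\Delta g_t)$, and $\pi(w)=[w^0,w]-\pi(w^0)$ on $\mathcal L_t$. The objective in (8) is therefore convex, lower semicontinuous, and coercive on $\mathcal L_t$. By Step 1 it is finite somewhere. It has a unique minimizer of least norm, and this minimizer satisfies (15). In particular $\Phi(\zeta_t)<\infty$. Date 0 is handled in the same way.

The same estimates bound $|w_t|$ and $|\Phi(\zeta_{t-1}\pm w_t)|$ by a polynomial in $|\Phi(\zeta_{t-1})|$ and the size of the revision. By induction, all these quantities grow at most polynomially in the forecast history. Borel measurability follows from the measurable dependence of minimizers (Rockafellar and Wets 1998, Chapter 14).

*Step 3: symmetry.* Reversing the revision replaces $\mathcal L_t$ by $-\mathcal L_t$, and the objective in (8) is even in $w$. Hence $w_t$ is an odd function of the revision. In a symmetric market, $w_t$ is conditionally symmetric, so $\zeta_t$ is a martingale.

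By (14) and (15), $(\Phi-\pi)(\zeta_t)$ is a supermartingale with nonpositive initial value. Using (6),

$$E[M_T^\top z_T-c(z_T)]\ge E\,\tilde c^*(M_T).\tag{16}$$

*Step 4: comparison.* The spaces $\mathcal X_t$ decrease, so (7) implies $A^\top M_t-m_t\perp\mathcal X_t$. Thus block $t$ of $E_t[A^\top M_T-R]$ is zero. For every adapted $y$, it follows that $E[R^\top y]=E[M_T^\top Ay]$. By Young's inequality and (16),

$$E\,\Pi_{\tilde c}(y)\le E[M_T^\top g+\tilde c^*(M_T)]\le E[M_T^\top(g+z_T)-c(z_T)].$$

Since $g+z_T=Ax$ and $x$ is adapted, the last expression equals $E\,\Pi_c(x)$. ∎

### C. Proof of Proposition 3

By Proposition 1, there are a dyadic martingale, with $\Delta N_t=\eta_t\varphi_t(\eta_{<t})$, and a sequence $\sigma$ such that

$$E\,c(N_n^\sigma)>E\,\tilde c(N_n).\tag{17}$$

Take $T=n$ and $k=2^n$, and index the cost blocks by $\omega\in\{-1,1\}^n$. For $\varepsilon\in\{-1,1\}^n$, write $\varepsilon\omega$ for the coordinatewise product.

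Define one market for each fixed choice of the signs $(\varepsilon_t:\sigma_t=0)$. In each, the other signs are independent and fair, and $\mathcal F_t$ is generated by $\varepsilon_1,\dots,\varepsilon_t$. Averaging over these markets makes $\varepsilon$ uniform. We divide payoffs by $k$ and regard $\omega$ as uniform and independent of $\varepsilon$.

*The case $R=0$.* Decisions are available only at dates $t\ge1$ with $\sigma_t=0$. Such a decision is an array $x_t(\omega_{<t})\in\mathbb R^d$. Set

$$(Ax)(\omega)=\sum_{t:\sigma_t=0}\omega_tx_t(\omega_{<t}),\qquad g_t(\omega)=-N_t^\sigma(\varepsilon\omega).$$

The summands defining $Ax$ are orthogonal as functions of $\omega$, so $A$ has full column rank. Each revision is either zero or a fresh fair sign times a predictable vector. The markets are therefore symmetric.

The informed investor can choose $y_t(\omega_{<t})=\varepsilon_t\varphi_t((\varepsilon\omega)_{<t})$. Her residual is then $N_n(\varepsilon\omega)$, so her cost is $E\tilde c(N_n)$ in every market.

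When $\sigma_t=0$, the forecasts up to date $t$ depend only on $\varepsilon_{<t}$. The same is then true of the array $x_t$ chosen by any forecast rule. Condition on $\eta=\varepsilon\omega$. The vector $\varepsilon$ remains uniform and $\omega_t=\eta_t\varepsilon_t$, so each term of $(Ax)(\omega)$ has conditional mean zero.

The rule's residual thus has conditional mean $N_n^\sigma(\eta)$. By Jensen's inequality, its expected cost averaged over the markets is at least $Ec(N_n^\sigma)$. Now apply (17).

*The case $g=0$.* Choose $P_n\in\partial c(N_n^\sigma)$ as a function of $\eta$. Let $P_t$ be the dyadic martingale it generates, with $\Delta P_t=\eta_t\psi_t(\eta_{<t})$. Allow decisions at every date, and set

$$(Ax)(\omega)=x_0+\sum_{t=1}^n\omega_tx_t(\omega_{<t}),\qquad m_t^\top x=\sum_\omega P_t^\sigma(\varepsilon\omega)^\top(Ax)(\omega).$$

Again $A$ has full column rank and the markets are symmetric. The informed investor can arrange $(Ay)(\omega)=N_n(\varepsilon\omega)$. Since $E[N_n^\top P_n^\sigma]=E[P_n^\top N_n^\sigma]$, her payoff is

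$$E[c^*(P_n)+c(N_n^\sigma)-\tilde c(N_n)]>E\,c^*(P_n).$$

For a forecast rule, orthogonality in $\omega$ gives

$$E\big[(P_n-P_n^\sigma)(\varepsilon\omega)^\top(Ax)(\omega)\big]=\sum_{t:\sigma_t=0}E\big[\varepsilon_t\,\psi_t((\varepsilon\omega)_{<t})^\top x_t(\omega_{<t})\big]=0,$$

because $x_t$ depends only on $\varepsilon_{<t}$ at these dates. Its payoff averaged over the markets is therefore

$$E\big[P_n(\varepsilon\omega)^\top(Ax)(\omega)-c((Ax)(\omega))\big]\le E\,c^*(P_n).\qquad∎$$

### D. Proof of Proposition 4

The function $G$ is Burkholder's (1988) function for exponent 3, in rotated coordinates. It is symmetric, even, and homogeneous of degree three, and

$$\tfrac14G(1,-t)=\begin{cases}t^2(t-3),&t\le-1,\\3t-1,&|t|\le1,\\t^2(3-t),&t\ge1.\end{cases}$$

This function of $t$ is concave, so $G$ is concave in each variable. We claim that

$$\tfrac5{28}G(x,\tfrac75y)\ge|x|^3-\tfrac52|x+y|^3.\tag{18}$$

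By homogeneity and continuity, it suffices to take $x=1$ and $y=-t$. Let $D(t)$ be the left side minus the right side.

* For $t\le-5/7$, $D=0.54|t|^3+3.3t^2+7.5|t|+1.5>0$.
* For $|t|\le5/7$, put $s=1-t>0$. Then $D=\frac97-3s+\frac52s^3\ge\frac97-2\sqrt{2/5}>0$.
* For $5/7\le t\le1$, the left side is at least $10/7$ and the right side is at most 1.
* For $t\ge1$, $D=0.54t^3-3.3t^2+7.5t-3.5$. Its derivative has negative discriminant, and $D(1)=1.24$.

This proves (18).

Put $W(P,Z)=-\frac1{42}G(Z,\frac75(P-Z))$ and $\tilde c=\sqrt{5/2}\,c$. By (18),

$$W(P,Z)\le\tfrac13|P|^3-\tfrac2{15}|Z|^3=c^*(P)-\tilde c^*(Z).$$

This gives the upper bound in (5). The lower bound follows by taking $Z=P$, since $W(P,P)\ge0$.

Finally, $W$ is convex along the directions $(1,\sigma)$ for $\sigma\in\{0,1\}$. For any $a$, $b$, and $Z$,

$$\tfrac12\sum_\pm H(N\pm a,P\pm b)\ge\tfrac12\sum_\pm\big[(N\pm a)(Z\pm\sigma b)+W(P\pm b,Z\pm\sigma b)\big]\ge NZ+W(P,Z)+\sigma ab.$$

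Maximizing over $Z$ gives (13). As in Appendix A, $H$ and $H-\pi$ are convex. ∎

### E. Proof of Theorem 2

We use two standard facts (Hytönen et al. 2016, §§4.2 and 4.5). First, the UMD constant of a norm with exponent $p$ equals that of the dual norm with exponent $q$. Second, by Burkholder's theorem, a norm with UMD constant $\kappa$ at exponent $q$ admits a real-valued function $U$ such that

* $U(0,0)=0$;
* $U(P,M)\ge\|M\|^q-\kappa^q\|P\|^q$;
* $h\mapsto U(P+h,M\pm h)$ is concave for either sign.

Let $\hat c(z)=\sum_i\|\chi_i^\pm z_i\|_i^{p_i}$. Apply these facts to the dual norms, rescale, sum over blocks, and symmetrize. We obtain an even function $U$ with the same concavity property, with $U(0,0)=0$, and with

$$U(P,M)\ge\hat c^*(M)-c^*(P).\tag{19}$$

It is continuous, because it is finite and separately concave in $P+M$ and $P-M$.

*Step 1: the rule.* Let $\varepsilon_0,\varepsilon_1,\dots$ be auxiliary fair signs, independent of each other and of the market, and let $E_\varepsilon$ average over them. Given vectors $P_0,\dots,P_t$, define

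$$M_t^\varepsilon=\sum_{s=0}^t\varepsilon_s\Delta P_s,\qquad k_t(h)=E_\varepsilon U(P_t+h,\ M_t^\varepsilon+\varepsilon_{t+1}h).$$

The function $k_t$ is concave, and $k_t(0)=k_{t-1}(\Delta P_t)$.

At date $t$, choose $P_t$ and a plan $X^t\in X^{t-1}+\mathcal X_t$ so that, with $z_t=AX^t-g_t$ and $Y_{s,t}=L_s^\top X^t$,

$$k_t(h)\le k_t(0)-z_t^\top h\quad\text{for all }h,\tag{20}$$

$$m_t-A^\top P_t-\sum_{s>t}L_sY_{s,t}\perp\mathcal X_t.\tag{21}$$

Implement block $t$ of $X^t$. Condition (20) also holds at $t=-1$, because $k_{-1}$ is even and concave and $z_{-1}=0$.

Put $F_t=z_t^\top P_t+k_t(0)$, so that $F_{-1}=0$. Condition (20) at date $t-1$ gives

$$F_t-F_{t-1}\le P_t^\top\Delta z_t.\tag{22}$$

Condition (20) at date $t$, together with (19) and Jensen's inequality, gives for every $h$

$$F_t\ge z_t^\top(P_t+h)+k_t(h)\ge z_t^\top(P_t+h)-c^*(P_t+h)+E_\varepsilon\hat c^*(M_t^\varepsilon).$$

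Maximizing over $h$ and applying Jensen's inequality again,

$$F_t\ge c(z_t)+E_\varepsilon\hat c^*(M_t^\varepsilon)\ge c(z_t)+\hat c^*(\Delta P_t).\tag{23}$$

*Step 2: existence.* Fix the past. For a candidate $P_t=P$, let $\mathcal Z(P)$ be the set of vectors $z$ satisfying (20). It is the negative superdifferential at 0 of a finite concave function that depends continuously on $P$. Hence $\mathcal Z$ is upper semicontinuous, with nonempty compact convex values.

Consider the affine spaces

$$\mathcal D=\Big\{(P,(Y_s)_{s>t}):\ m_t-A^\top P-\sum_{s>t}L_sY_s\perp\mathcal X_t\Big\},$$

$$\mathcal P=\big\{(AX-g_t,(L_s^\top X)_{s>t}):\ X\in X^{t-1}+\mathcal X_t\big\}.$$

Their direction spaces are orthogonal complements. Let $(z^0,Y^0)\in\mathcal P$ correspond to $X^{t-1}$, and choose $(P^0,0)\in\mathcal D$ depending linearly on $m_t$.

Take a closed ball in $\mathcal D$ centered at $(P^0,0)$. Kakutani's theorem, in its variational inequality form, gives $(P,Y)$ in the ball and $z\in\mathcal Z(P)$ such that

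$$(z-z^0)^\top(P'-P)+(Y-Y^0)^\top(Y'-Y)\ge0\tag{24}$$

for all $(P',Y')$ in the ball. Inequalities (22)–(23) apply to the candidate $(P,z)$. Combining them with (24) at the center gives

$$\begin{aligned}c(z)+\hat c^*(P-P_{t-1})+|Y|^2&\le F_t+|Y|^2\\&\le F_{t-1}-P^\top z_{t-1}+z^\top P^0+(P-P^0)^\top z^0+Y^\top Y^0.\end{aligned}\tag{25}$$

The left side grows at least like a power greater than one of $|(z,P,Y)|$, and the right side is affine. Thus $(z,P,Y)$ is bounded independently of the radius. For a large radius, $(P,Y)$ is interior to the ball. Then (24) forces $(z,Y)\in\mathcal P$, which gives (20)–(21).

Every solution of (20)–(21) satisfies (24) with equality, and hence satisfies (25). By induction, solutions grow at most polynomially in the forecast history. The solution sets are nonempty and compact and have a closed graph, so the lexicographically least solution is a Borel selection.

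*Step 3: the rule's payoff.* Summation by parts gives

$$R^\top x=\sum_{t=0}^Tm_t^\top\Delta X^t+\sum_{s=1}^T\Delta m_s^\top X^{s-1}.$$

By (21),

$$m_t^\top\Delta X^t=P_t^\top(\Delta z_t+\Delta g_t)+\sum_{s>t}Y_{s,t}^\top\Delta Y_{s,t}.$$

Also $E[\Delta m_s^\top X^{s-1}]=E[b_s^\top Y_{s,s-1}]$ by (10), and

$$\sum_{t<s}Y_{s,t}^\top\Delta Y_{s,t}=\tfrac12|Y_{s,s-1}|^2+\tfrac12\sum_{t<s}|\Delta Y_{s,t}|^2.$$

Use (22)–(23), and discard the nonnegative terms $\frac12|Y_{s,s-1}+b_s|^2$. The left side of (11) is then at least

$$\mathcal B=E\Big[\hat c^*(M_T^\varepsilon)+\sum_{t=0}^TP_t^\top\Delta g_t+\tfrac12\sum_{s=1}^T\sum_{t<s}|\Delta Y_{s,t}|^2\Big].$$

*Step 4: the informed payoff.* For an adapted process $Z$, let $\tilde Z_t=Z_0+\sum_{j=1}^t(Z_j-E_{j-1}Z_j)$ be its martingale part. Set $b_s'=-\tilde Y_{s,s-1}$, where the martingale part is taken in the second index. This process is predictable, and

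$$E|b_s'|^2\le E\sum_{t<s}|\Delta Y_{s,t}|^2.\tag{26}$$

Block $j$ of the vector in (21) vanishes at every date $t\le j$. Subtract its conditional mean at each date $1\le t\le j$, and sum over $t=0,\dots,j$. This shows that $E_jR'$ and $A^\top\tilde P_j$ agree in block $j$. Hence $E[R'^\top y]=E[\tilde P_T^\top Ay]$ for every adapted $y$.

Put $N_t=E_t[Ay-g]$ and $N^\varepsilon=\sum_{t=0}^T\varepsilon_t\Delta N_t$. Since $g_t$ and $N_t$ are martingales,

$$E[\tilde P_T^\top g]=E\sum_tP_t^\top\Delta g_t,\qquad E[\tilde P_T^\top N_T]=E\sum_t\Delta P_t^\top\Delta N_t=E[(M_T^\varepsilon)^\top N^\varepsilon].$$

Young's inequality and the definition of the UMD constants give

$$E[(M_T^\varepsilon)^\top N^\varepsilon]\le E\hat c^*(M_T^\varepsilon)+E\hat c(N^\varepsilon)\le E\hat c^*(M_T^\varepsilon)+E\bar c(N_T).$$

Together with (26), these relations bound the right side of (11) by $\mathcal B$. ∎

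### F. Proof of Corollary 3

The nominal forecasts satisfy $\Delta m_t=\Gamma_t\xi_t$ for deterministic matrices $\Gamma_t$. Put $\theta_t=\theta\beta^t$, and use the rule of Theorem 2 with $L_t=\Gamma_t/\sqrt{\theta_t}$.

Fix $Q$ with finite entropy penalty, and let $\nu_t$ be the conditional mean of $\xi_t$. Then (10) holds with $e_t=\Gamma_t(\xi_t-\nu_t)$ and $b_t=\sqrt{\theta_t}\,\nu_t$. Moreover $h_t=\bar h_t+\frac12|\nu_t|^2$, where $\bar h_t$ is the conditional relative entropy of $\xi_t-\nu_t$.

Take $b'$ from Theorem 2, and let $Q'$ be the law of the process $\xi_t'=\xi_t-\nu_t+b_t'/\sqrt{\theta_t}$. It has all moments finite, and $R'$ is the reward vector generated by $\xi'$.

Given the original past, the relative entropy of $\xi_t'$ is $\bar h_t+|b_t'|^2/(2\theta_t)$. By convexity, conditioning only on the past of $\xi'$ cannot increase its expectation. Any policy $y$ applied to $\xi'$ is adapted to the original filtration. Adding $\sum_t\theta_tE\bar h_t$ to both sides of (11) therefore gives

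$$E_Q\Big[\Pi_c(x)+\sum_t\theta_th_t\Big]\ge E_{Q'}\Big[\Pi_{\bar c}(y)+\sum_t\theta_th_t\Big]\ge J_{\bar c}(y),$$

with $h_t$ computed under the law indicated in each expectation. Take the infimum over $Q$ and the supremum over $y$. ∎
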